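\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}{Fact}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{The Long-Run Price of Almost Sure Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a controller can earn over a long horizon $T$ when its cumulative damage must stay within budget with probability one. For every finite Markov Decision Process and any number of constraints, with no ergodicity assumption, we prove that the optimal return per step converges at almost every budget rate. The limit is the value of a fluid control problem whose state constraints come from a worst-case game. The error is $O(\sqrt{T\log T})$ in both budget and return, and this order is optimal. The key step is to show that vector-valued minimal budgets obey a limit law of their own, with optimal error $O(\sqrt T)$. As a consequence, in communicating systems a probability one constraint is asymptotically no more costly than a constraint in expectation, provided it is strictly feasible from every state. In general the limit is not semialgebraic, so no linear program describes it.
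\end{abstract}

\noindent\textbf{Keywords:} Constrained MDPs, Safe RL, minimal budget, fluid limits, mean-payoff games.

\section{Introduction}
Controllers obtained through Reinforcement Learning (RL) are expected to run for long periods on systems that wear out or fail. The usual way of limiting this damage is to bound its expected value. Much of the appeal of that choice comes from one classical result: over a long horizon, the best return per step is the value of a linear program \citep{altman}. This program tells the designer what a unit of budget is worth, and it is the benchmark for current learning algorithms \citep{yu}. It gives no guarantee, however, about any single trajectory.

\citet{castellano22} instead require the damage to stay within budget \emph{with probability one}. They show that it is enough to append the remaining budget to the state, and that feasibility is governed by a \emph{minimal budget} which depends only on the support of the kernel. This approach has since been developed for model-free and deep RL \citep{castellano23,sootla}, and approximation schemes are known for finite horizons \citep{mcmahanzhu,mcmahan}. These works solve one horizon at a time. They leave open what the stronger guarantee costs in the long run, and what should replace the linear program. To our knowledge, it was not known whether the optimal return per step converges at all. With two or more constraints, this was not known even for the set of feasible budgets.

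Existing long-run theories answer different questions. One can bound the limiting average damage almost surely \citep{ross}, or along every path, as in beyond worst-case synthesis \citep{bruyere,clemente}. Both criteria ignore finite prefixes, so neither lets the agent save budget now in order to take a risk later. Fluid limits with hard capacities are classical in revenue management \citep{gallego}, where the seller can always stop at no cost. For worst-case vector payoffs, \citet{vieille} settled the finite-horizon limit in repeated games without a state, and \citet{shimkin} extended the approachability theorem of \citet{blackwell} to Markov dynamics under recurrence conditions. Safety problems typically fall outside these settings, since some mistakes cannot be undone.

In this work we identify the limit for \emph{every} finite MDP and any number of constraints, together with the optimal rate of convergence. The limit has two layers. A worst-case game decides which actions are available for each remaining budget and time, and the transition probabilities decide what these actions earn.

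\medskip\noindent
\textbf{Paper outline}: Section \ref{sec:formulation} states the problem and shows that the classical criteria give the wrong value. Our main results are in Section \ref{sec:main}, where we prove the limit law for minimal budgets (Theorem \ref{thm:deficit}), introduce the fluid problem, and show that it gives the long-run return (Theorem \ref{thm:main}). Section \ref{sec:free} gives a condition under which probability one comes for free. The examples of Section \ref{sec:examples} show that both rates are optimal and that the limit is not semialgebraic. Section \ref{sec:conclusions} concludes.\\
\textbf{Proofs}: Every sketched proof is given in full in the Appendix.

\section{Problem formulation}\label{sec:formulation}
We work with an MDP that has a set $\mathcal S$ of $n$ states and a finite set $\mathcal X$ of state-action pairs, with at least one action per state. Playing $(s,a)$ yields a reward $r(s,a)\in[0,1]$, and draws the next state and a vector $d\in\{0,1\}^m$ of damage indicators from the kernel $p(s',d|s,a)$. We write $d(s,a)$ for the mean damage. No other assumption is made. Given a horizon $T$ and a budget $\Delta\in\mathbb R^m$, the problem is
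\begin{subequations}\label{eq:problem}
\begin{align}
V_T(s,\Delta):=\max_{\pi}~&\E_\pi\left[\sum_{t=0}^{T-1}r(S_t,A_t)~\Big|~S_0=s\right]\\
\text{s.t.:}~&P_\pi\left(\sum_{t=0}^{T-1}D_{t+1}\le\Delta~\Big|~S_0=s\right)=1\,.\label{eq:constraint}
\end{align}
\end{subequations}
Policies may be randomized and history-dependent, and $V_T=-\infty$ if none is feasible. We let $U_T(s,\Delta)\ge V_T(s,\Delta)$ be the optimal value when \eqref{eq:constraint} is replaced by $\E_\pi[\sum_t D_{t+1}]\le\Delta$. The \emph{price} of the almost sure constraint is $U_T-V_T$. We study budgets $\Delta=Tc$ as $T$ grows.

Vector inequalities are componentwise, $\one$ is the all-ones vector, and $\|\cdot\|$ is the sup norm. The letter $C$ denotes constants that depend only on the MDP and may change from line to line.

One might hope that $V_T/T$ tends to the value of one of the known infinite-horizon problems. This already fails with two states.

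\begin{proposition}[Classical criteria give the wrong value]\label{prop:wrong}
There is a communicating MDP with $m=1$ in which $V_T(s,Tc)/T\to c/2$ for all $c\in(0,1/2]$. Bounding the long-run average damage by $c$ gives average return $c$ if the bound holds in expectation or almost surely, and $0$ if it holds along every path.
\end{proposition}
\begin{proof}
In the initial state \texttt{ok} the agent may \texttt{wait}, which has no effect, or \texttt{work}, which earns $1$ without damage. The state \texttt{fault} has one action, with damage $1$ and no reward. After \texttt{work} and after \texttt{fault}, the next state is uniform.

Each step of work causes one step of fault on average, which gives the value $c$. A fault may last forever, which gives the value $0$. In \eqref{eq:problem}, working with $\tau$ steps left is feasible exactly when the remaining budget is at least $\tau-1$. The agent must therefore wait until $\tau\le cT+1$. From then on it is unconstrained, and earns $cT/2+O(1)$.
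\end{proof}

The example shows what the limit has to capture. The set of available actions changes along the trajectory, and it is determined by paths whose probability vanishes.

\section{The long-run value under almost sure constraints}\label{sec:main}
We first find the limit of the feasibility conditions. We then use it to define a fluid problem, and finish by translating between policies and fluid plans.

\subsection{Characterizing feasible policies via the deficit}
With several constraints there is no single minimal budget, since one signal can be traded against another. We therefore measure how far a given budget is from being sufficient.

\begin{definition}[Deficit]
For $k\in\mathbb R^m$ let $\kappa_0(s,k)=\max_i(-k_i)$, and for integers $\tau\ge1$ let
\begin{equation}\label{eq:recursion}
\kappa_\tau(s,k,a)=\max_{(s',d):\,p(s',d|s,a)>0}\kappa_{\tau-1}(s',k-d)\,,\qquad
\kappa_\tau(s,k)=\min_a\kappa_\tau(s,k,a)\,.
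\end{equation}
\end{definition}
Thus $\kappa_\tau(s,k)$ is the least $b$ for which the budget $k+b\one$ is feasible over $\tau$ steps. For $m=1$ and $k=0$, \eqref{eq:recursion} is the budget iteration of \citet{castellano22}, and part (iii) below is their characterization of feasible policies. Let $K_t=\Delta-\sum_{\ell<t}D_{\ell+1}$ be the remaining budget.

\begin{lemma}[Properties of the deficit]\label{lem:basic}
(i) $\kappa_\tau(s,k)$ is nonincreasing in $k$, and $\kappa_\tau(s,k+b\one)=\kappa_\tau(s,k)-b$. In particular it is $1$-Lipschitz in $k$.
(ii) $0\le\kappa_{\tau+1}(s,k)-\kappa_\tau(s,k)\le1$.
(iii) A policy is feasible if and only if $\kappa_{T-t}(S_t,K_t,A_t)\le0$ almost surely for all $t<T$. If $\kappa_T(s,\Delta)\le0$ and only such actions have been played, then one is available at the current step.
\end{lemma}
\begin{proof}
Parts (i) and (ii) hold for $\tau=0$ and are preserved by \eqref{eq:recursion}. An action with nonpositive deficit leads only to states with nonpositive deficit, and $\kappa_0(S_T,K_T)\le0$ means $K_T\ge0$. After an action with positive deficit, there is a positive probability that every remaining transition attains the maximum in \eqref{eq:recursion}. In that case $\kappa_0(S_T,K_T)>0$.
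\end{proof}

Our first result is that the deficit has a scaling limit. We call $x=(k,\tau)\in\mathbb R^m\times[0,\infty)$ a \emph{position}.

\begin{theorem}[Limit law for minimal budgets]\label{thm:deficit}
There is a function $\kappa(s,x)$, which is positively homogeneous and $2$-Lipschitz in $x$ and satisfies Lemma \ref{lem:basic}(i), such that for all $s$, $k$ and $T$,
\begin{equation}\label{eq:deficit-rate}
\big|\kappa_T(s,k)-\kappa(s,(k,T))\big|\le 6(n+1)^{m+1}\sqrt T\,.
\end{equation}
\end{theorem}
\begin{proof}[Sketch]
We follow the same path in two copies of \eqref{eq:recursion} with different horizons. The second copy chooses the actions and the first chooses the outcomes, so the first deficit never falls and the second never rises. When the path closes a cycle, we keep the cycle in one copy and \emph{rewind} the other to where the cycle began. Both inequalities survive. Giving each type of cycle to the copy that lags behind on it brings both copies to nearly the same rescaled endpoint.
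\end{proof}
The decomposition of a path into cycles goes back to \citet{em}. Cycles are balanced against each other in the study of energy games \citep{jls}, and comparing two copies is a discrete form of the doubling of variables of \citet{crandall}. The new ingredient is the rewinding of a single copy, which removes the need for recurrence.

Define $\kappa(s,x,a)=\max_{s':\,p(s'|s,a)>0}\kappa(s',x)$, and say that $(s,a)$ is \emph{permitted} at $x$ if $\kappa(s,x,a)\le0$. With $C_1=6(n+1)^{m+1}+2$, Theorem \ref{thm:deficit} gives
\begin{equation}\label{eq:action-rate}
\big|\kappa_\tau(s,k,a)-\kappa(s,(k,\tau),a)\big|\le C_1\sqrt T\qquad\text{for }1\le\tau\le T\,.
\end{equation}

The function $\kappa$ depends only on the support of $p$, and \eqref{eq:deficit-rate} computes it to any accuracy. It often has a closed form. For $\lambda$ in the probability simplex $\Lambda\subset\mathbb R^m$, consider the mean-payoff game in which the agent chooses actions, an adversary chooses possible outcomes, and the agent pays $\lambda\cdot d$. Let $g_\lambda(s)$ be its value per step. The $T$-step value of this game is within $C$ of $Tg_\lambda(s)$, uniformly in $\lambda$ and $T$ \citep{em,zwick}.

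\begin{proposition}[Scalar bounds]\label{prop:scalar}
For every state $s$ and position $(k,\tau)$,
\[
\max_{\lambda\in\Lambda}\big[\tau g_\lambda(s)-\lambda\cdot k\big]\le\kappa(s,(k,\tau))\le\max_{\lambda\in\Lambda,\,s'\in\mathcal S}\big[\tau g_\lambda(s')-\lambda\cdot k\big]\,.
\]
The first inequality is an equality if $m=1$, or if the values $g_\lambda$ do not depend on the state.
\end{proposition}
\begin{proof}[Sketch]
The upper bound is the steering argument of \citet{blackwell}, applied in blocks.
\end{proof}

\subsection{The fluid problem}
Over a long horizon, a bounded number of steps uses a negligible share of time and budget, although it may change the state irreversibly. Time is spent in \emph{loops}. A loop $\nu$ is the stationary distribution on $\mathcal X$ of a recurrent class of a deterministic stationary policy. For $y\in\mathbb R^{\mathcal X}$ we write $r(y)=\sum y(s,a)r(s,a)$ and $d(y)=\sum y(s,a)d(s,a)$.

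\begin{definition}[Fluid plan]\label{def:plan}
From a state $s$ and a position $x$, two kinds of move are allowed.
\begin{itemize}
\item A \emph{jump} plays an action $a$ that is permitted at $x$. The state moves to $s'\sim p(\cdot|s,a)$, the position is unchanged, and nothing is earned.
\item A \emph{cruise} selects a loop $\nu$ through $s$ and a duration $h\le\tau$. The position moves to $x-h\,(d(\nu),1)$, the state is unchanged, and $h\,r(\nu)$ is earned. Every pair of $\nu$ must be permitted at every point of the traversed segment.
\end{itemize}
A \emph{plan} is a randomized, history-dependent rule that stops after a bounded number of moves. The \emph{fluid value} $w(s,c)$ is the supremum of the expected earnings of plans started at state $s$ and position $(c,1)$. If $\kappa(s,(c,1))>0$ we set $w(s,c)=-\infty$.
\end{definition}
A plan may stop with time left over. Note that $w$ is nondecreasing in $c$. With one constraint the rule for permitted actions is explicit: $k\ge\tau g_1(s')$ for every possible successor $s'$.

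\subsection{Convergence of the optimal return}
The next two lemmas translate between plans and policies. In both, $\delta\in(0,1/2]$ and $L=\log(1/\delta)$.

\begin{lemma}[From plans to policies]\label{lem:execute}
Suppose that $w(s,c)>-\infty$ and that a plan from $(s,(c,1))$ makes at most $M$ moves and earns $\rho$ in expectation. Then for every $T$,
\[
\frac{V_T(s,T(c+\epsilon\one))}{T}\ge\rho-\epsilon-\delta\,,\qquad\text{where }\epsilon=C\left(\frac{M+L}{T}+\sqrt{\frac LT}\right).
\]
\end{lemma}
\begin{proof}[Sketch]
We execute the plan and override any action with positive deficit. This makes the policy exactly feasible. By \eqref{eq:action-rate}, an override occurs with probability at most $\delta$.
\end{proof}

\begin{lemma}[From policies to short plans]\label{lem:compress}
Suppose that $V_T(s,Tc)>-\infty$, and let $1\le J\le T$ be an integer. Put
\[
\epsilon=C\left(\frac1J+\frac{J+L}{T}+\sqrt{\frac LT}\right).
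\]
Then $w(s,c+\epsilon\one)>-\infty$, and some plan from $(s,(c+\epsilon\one,1))$ makes at most $C(J+L)$ moves and earns at least $V_T(s,Tc)/T-\epsilon-\delta$ in expectation.
\end{lemma}
\begin{proof}[Sketch]
The plan simulates an optimal policy, split into $J$ blocks. The few steps in a block that cannot be undone are played as jumps. All other steps are added to an account, from which loops are extracted and cruised. Unmatched steps stay in the account for later blocks, so rounding errors do not accumulate.
\end{proof}

We can now state the main result.

\begin{theorem}[Long-run value]\label{thm:main}
For every finite MDP there is a constant $C$ such that, with $\epsilon_T=C\sqrt{\log T/T}$,
\begin{equation}\label{eq:main}
w(s,c-\epsilon_T\one)-\epsilon_T\;\le\;\frac{V_T(s,Tc)}{T}\;\le\;w(s,c+\epsilon_T\one)+\epsilon_T
\end{equation}
for all states $s$, all $c\in\mathbb R^m$ and all $T\ge2$.
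\end{theorem}
\begin{proof}
Take $\delta=1/T$ and $J=\lceil\sqrt T\rceil$. The upper bound is Lemma \ref{lem:compress}.

For the lower bound, let $w(s,c')>-\infty$ and take any plan from $(s,(c',1))$, with earnings $\rho$ and at most $M$ moves. Since $M$ may be far larger than $T$, we first shorten the plan. Choose $T'$ so large that $(M+J+L)/T'+\sqrt{L/T'}\le1/J$. Apply Lemma \ref{lem:execute} and then Lemma \ref{lem:compress}, both at horizon $T'$. The result is a plan with at most $C\sqrt T$ moves, which starts from the budget $c'+(C/\sqrt T)\one$ and earns at least $\rho-C/\sqrt T$.

Lemma \ref{lem:execute} at horizon $T$ now gives $V_T(s,T(c'+\epsilon_T\one))/T\ge\rho-\epsilon_T$. The constants do not depend on the original plan. Take the supremum over plans and set $c'=c-\epsilon_T\one$.
\end{proof}

\begin{corollary}[Convergence at a fixed rate]\label{cor:ae}
On every line parallel to $\one$, we have $V_T(s,Tc)/T\to w(s,c)$ for all but countably many $c$. For almost every $c$ on the line at which $w$ is finite,
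\[
V_T(s,Tc)=T\,w(s,c)+O\big(\sqrt{T\log T}\big)\,.
\]
\end{corollary}
\begin{proof}
Along the line $w$ is monotone. It therefore has countably many discontinuities, and it is differentiable at almost every point where it is finite. Apply \eqref{eq:main}.
\end{proof}

\section{When almost sure constraints are free}\label{sec:free}
We now compare $w$ with the linear program for constraints in expectation. For $y\in\mathbb R^{\mathcal X}$ define the \emph{imbalance} $\partial y\in\mathbb R^{\mathcal S}$ by $(\partial y)(v)=\sum_a y(v,a)-\sum_{s,a}y(s,a)p(v|s,a)$. The program is
\[
u(c)=\max\big\{r(y):~y\ge0,~\partial y=0,~\|y\|_1=1,~d(y)\le c\big\}\,.
\]
Recall that an MDP is \emph{communicating} if every state can be reached from every other.

\begin{theorem}[Vanishing price]\label{thm:free}
Suppose that the MDP is communicating and that
\begin{equation}\label{eq:slater}
\lambda\cdot c>g_\lambda(s')\qquad\text{for all }\lambda\in\Lambda\text{ and all }s'\in\mathcal S\,.
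\end{equation}
Then $V_T(s,Tc)$ and $U_T(s,Tc)$ are both equal to $Tu(c)+O(\sqrt{T\log T})$.
\end{theorem}
\begin{proof}[Sketch]
Cycling quickly through the loops of an optimal $y$ keeps the position in a region where every pair is permitted.
\end{proof}

By Proposition \ref{prop:scalar}, condition \eqref{eq:slater} says exactly that $\kappa(s',(c,1))<0$ for every state $s'$. Proposition \ref{prop:wrong} shows that strict feasibility from the initial state is not enough. Theorem \ref{thm:free} is a quantitative, finite-horizon counterpart of the results of \citet{bruyere} and \citet{clemente} on winning end components.

\begin{remark}[Making a learner safe with probability one]
Assume \eqref{eq:slater}, where equality may now be allowed. Take any algorithm whose damage after $t$ steps is at most $tc+b\one$ for all $t\le T$, with probability at least $1-\delta$ and for some $b\ge0$. Give it the budget $\Delta=Tc+(b+C_1\sqrt T)\one$, and replace each action of positive deficit by one of minimal deficit. By Lemma \ref{lem:basic} the result satisfies \eqref{eq:constraint}. By \eqref{eq:action-rate}, no action is replaced while $K_t\ge(T-t)c+C_1\sqrt T\,\one$, so the algorithm runs unchanged with probability at least $1-\delta$. This requires only the support of $p$, that is, a consistent kernel in the sense of \citet{castellano22}.
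\end{remark}

\section{Examples}\label{sec:examples}
Two small MDPs show that the results above cannot be simplified. Both contain a \emph{retirement cycle} of rate $\gamma$. This is an absorbing deterministic cycle without reward, on which each damage signal fires within $1$ of $\gamma t$ times in any $t$ steps.

\medskip\noindent\textbf{One machine.} Here $m=1$. In state \texttt{idle} the agent may wait or move to \texttt{busy}, both without reward or damage. In \texttt{busy} it may work, which earns $1$, causes damage with probability $1/2$, and keeps the state. It may instead retire, without reward or damage, to a cycle of rate $1/2$.

\begin{proposition}[The rate in Theorem \ref{thm:main} is optimal]\label{prop:one}
Let $c\in(0,1/2]$ and $s=\texttt{idle}$. Then $w(s,c)=2c$ and $U_T(s,Tc)=2cT-O(1)$, while
\[
V_T(s,Tc)=2cT-\Theta\big(\sqrt{T\log T}\big)\,.
\]
\end{proposition}
\begin{proof}[Sketch]
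The agent must build a reserve before it starts. A reserve of order $\sqrt T$ is not enough, because exhausting it forces retirement and a loss of order $T$.
\end{proof}
The logarithm is thus needed on a whole interval of budgets, and already with one constraint.

\medskip\noindent\textbf{Two machines.} Here $m=2$, and there are states $1$ and $2$. In state $i$ the agent may stay, which earns $1$ and fires only signal $i$. It may also switch, which earns nothing and fires both signals. A switch reaches the other state with probability $2/3$. Otherwise it \emph{fails}, and leads to a retirement cycle of rate $\gamma$.

\begin{proposition}[Two constraints]\label{prop:two}
(i) If $\gamma=1/2$ and $c=(\frac12,\frac12)$, then $\kappa(1,(c,1))=0$ and $\kappa_T(1,Tc)\ge\sqrt{T/8}-2$. Hence the order $\sqrt T$ in Theorem \ref{thm:deficit} is optimal.\\
(ii) If $\gamma=2/3$, then as $\zeta\downarrow0$,
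\[
w\big(1,(\tfrac23+\zeta,\tfrac23)\big)=\Theta\big(\zeta^{\log_2(3/2)}\big)\,.
\]
Hence $w$ is not a semialgebraic function of $c$.
\end{proposition}
\begin{proof}[Sketch]
In (i), switching wastes budget, while long runs unbalance the two signals. In (ii), each run can last twice as long as the previous one, and each switch succeeds with probability $2/3$.
\end{proof}
The value of a finite linear or semidefinite program whose data are polynomial in $c$ is semialgebraic. No such program can therefore give $w$ in general.

\section{Conclusions}\label{sec:conclusions}
We have identified the long-run return under probability one constraints in every finite MDP. We showed that \textit{i)} vector-valued minimal budgets have a scaling limit, with optimal error $\sqrt T$, and \textit{ii)} the return converges to the value of a fluid problem built on that limit, with optimal error $\sqrt{T\log T}$. The price of probability one vanishes per step in communicating systems that are strictly feasible from every state. It can be a constant fraction of the return otherwise. Two limitations remain. The constant in Theorem \ref{thm:main} depends on the kernel, and our proof may make it exponentially large. Also, outside the cases of Proposition \ref{prop:scalar}, we obtain $\kappa$ as a limit with an explicit error and not in closed form.

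\clearpage
\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:deficit}}
Let $\phi_T(s,c)=\kappa_T(s,Tc)/T$. Fix $s$, $c$ and two horizons $T_1,T_2\ge1$, in either order, and let $T=\min(T_1,T_2)$. We will show that
\begin{equation}\label{eq:cauchy}
\phi_{T_1}(s,c)-\phi_{T_2}(s,c)\le6(n+1)^{m+1}/\sqrt T\,.
\end{equation}

\noindent\emph{(Two copies).} The \emph{weight} of a transition with damage $d$ is $(d,1)\in\mathbb N^{m+1}$. For $z\in\mathbb N^{m+1}$, let $z^D$ be its first $m$ coordinates and let $|z|$ be its last coordinate, which counts steps. For $j\in\{1,2\}$ and $|z|\le T_j$ put
\[
f_j(v,z)=\kappa_{T_j-|z|}(v,\,T_jc-z^D)/T_j\,.
\]
Call a triple $(v,z_1,z_2)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
f_1(v,z_1)\ge\phi_{T_1}(s,c)\qquad\text{and}\qquad f_2(v,z_2)\le\phi_{T_2}(s,c)\,.
\end{equation}
Call it \emph{finished} if $|z_j|=T_j$ for some $j$. The triple $(s,0,0)$ is admissible.

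From an admissible, unfinished triple we can take a \emph{joint step}. Choose an action that attains the minimum in \eqref{eq:recursion} for copy $2$. For this action, choose an outcome $(v',d)$ that attains the maximum for copy $1$. With $\omega=(d,1)$, the triple $(v',z_1+\omega,z_2+\omega)$ is again admissible.

\medskip\noindent\emph{(One round).} Let $\Gamma$ be the set of sums of between $1$ and $n$ weights. It has at most $n(n+1)^m$ elements. Let $h=1/\sqrt T$. A round starts from an admissible, unfinished triple $(\bar v,\bar z_1,\bar z_2)$ and a partition $\Gamma=\Gamma_1\cup\Gamma_2$.

The round maintains a stack of admissible triples $(v^i,z_1^i,z_2^i)$, $i=0,\dots,l$, with distinct states. It also maintains vectors $\sigma^0=0,\sigma^1,\dots,\sigma^l$ whose consecutive differences are weights. There are two invariants. First, $|z_j^i|$ increases with $i$ for each $j$. Second,
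\begin{equation}\label{eq:invariant}
z_j^i=\bar z_j+\sigma^i+\sum_{\xi\in\Gamma_j}N^i_\xi\,\xi\qquad\text{for some integers }N^i_\xi\ge0\,.
\end{equation}
Initially the stack holds only the starting triple. An operation takes a joint step from the top triple, with weight $\omega$ and new state $v'$, and then proceeds as follows.
\begin{itemize}
\item If $v'$ is not on the stack, push the new triple and set $\sigma^{l+1}=\sigma^l+\omega$.
\item If $v'=v^i$, let $\xi=\sigma^l+\omega-\sigma^i$. This is a sum of $l-i+1\le n$ weights, so $\xi\in\Gamma_j$ for one $j$. Delete the entries above $i$, replace $z^i_j$ by $z^l_j+\omega$, and \emph{leave $z^i_{3-j}$ unchanged}.
\end{itemize}
In the second case the modified triple is admissible, because each condition in \eqref{eq:admissible} involves only the state and one copy. The condition for copy $j$ comes from the joint step, and the other comes from the old entry $i$. Equation \eqref{eq:invariant} is preserved because $\sigma^l+\omega=\sigma^i+\xi$. The first invariant is preserved because $|z^i_j|$ strictly increases and entry $i$ is now on top.

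The \emph{progress} of the round is $\sum_j(|z^l_j|-|\bar z_j|)/T_j$. The round ends as soon as the top triple is finished or the progress is at least $h$, and it outputs the top triple. Progress may decrease during a round, but the round does end. Indeed, the sequence $(|z^i_1|+|z^i_2|)_{i=0}^l$ increases lexicographically at each operation, where a proper extension counts as larger, and there are finitely many such sequences.

One operation raises the progress by at most $2/T$. The coefficients $N_\xi$ of the output therefore satisfy
\begin{equation}\label{eq:round}
N_\xi|\xi|/T_j\le h+2/T\le3/\sqrt T\qquad\text{for }\xi\in\Gamma_j\,.
\end{equation}

\noindent\emph{(Balancing).} Starting from $(s,0,0)$, run rounds, each from the output of the previous one, until the triple is finished. The total progress is at most $2$, so there are at most $2/h+1\le3\sqrt T$ rounds.

Keep a balance $b_\xi$ for each $\xi\in\Gamma$, initially zero. In each round use $\Gamma_1=\{\xi:b_\xi\le0\}$. After the round, add $N_\xi|\xi|/T_1$ to $b_\xi$ if $\xi\in\Gamma_1$, and subtract $N_\xi|\xi|/T_2$ otherwise. By \eqref{eq:round}, every balance stays in $[-3/\sqrt T,3/\sqrt T]$. Summing \eqref{eq:invariant} over the rounds, the final triple $(v,z_1,z_2)$ satisfies
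\[
\frac{z_1}{T_1}-\frac{z_2}{T_2}=\sum_{\xi\in\Gamma}b_\xi\frac{\xi}{|\xi|}+\Big(\frac1{T_1}-\frac1{T_2}\Big)\sum_{\text{rounds}}\sigma^l\,.
\]
Since $\|\xi\|=|\xi|$ and $\|\sigma^l\|\le n$, this vector has norm at most
\[
\frac{3n(n+1)^m+3n}{\sqrt T}\le\eta:=\frac{3(n+1)^{m+1}}{\sqrt T}\,.
\]
One of the copies is finished, so $1-|z_1|/T_1\le\eta$. By Lemma \ref{lem:basic}(ii),
\[
f_1(v,z_1)\le\max_i\big(z_1^D/T_1-c\big)_i+\eta\le\max_i\big(z_2^D/T_2-c\big)_i+2\eta\le f_2(v,z_2)+2\eta\,.
\]
Together with \eqref{eq:admissible}, this proves \eqref{eq:cauchy}.

\medskip\noindent\emph{(The limit).} By \eqref{eq:cauchy}, $\phi_T$ converges uniformly to a function $\phi$, and $|\phi_T-\phi|\le6(n+1)^{m+1}/\sqrt T$. Set $\kappa(s,(k,\tau))=\tau\phi(s,k/\tau)$ for $\tau>0$, and $\kappa(s,(k,0))=\kappa_0(s,k)$. This function is homogeneous and satisfies \eqref{eq:deficit-rate}. Since $\phi$ is Lipschitz, $\kappa(s,(k,\tau))=\lim_{N}\kappa_{\lfloor N\tau\rfloor}(s,Nk)/N$. Hence $\kappa$ inherits Lemma \ref{lem:basic}(i), and by Lemma \ref{lem:basic}(ii) it is $1$-Lipschitz in $\tau$. \qed

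\subsection*{Proof of Proposition \ref{prop:scalar}}
A maximum of coordinates is at least their $\lambda$-average. Hence $\kappa_T(s,k)\ge Tg_\lambda(s)-\lambda\cdot k-C$, which gives the lower bound. When $m=1$ the maximum equals the average, so we get equality.

For the upper bound, by homogeneity and Lemma \ref{lem:basic}(i) it suffices to show that $\kappa_T(s,Tc)\le o(T)$ whenever $\lambda\cdot c\ge g_\lambda(s')$ for all $\lambda$ and $s'$. Use blocks of length $\ell=\lceil\sqrt T\rceil$. Let $z_j$ be the positive part of the vector (damage in the first $j$ blocks) $-\,j\ell c$. In the next block, play optimally in the $\ell$-step game with $\lambda=z_j/\|z_j\|_1$, or arbitrarily if $z_j=0$.

The damage in this block minus $\ell c$ is a vector $e$ with $z_j\cdot e\le C\|z_j\|_2$ on every path. Therefore
\[
\|z_{j+1}\|_2^2\le\|z_j+e\|_2^2\le(\|z_j\|_2+C)^2+C'\ell^2\,,
\]
where $C'$ may depend on $c$. By induction, $\|z_j\|_2\le Cj+\ell\sqrt{C'j}$, which is $o(T)$ for $j\le T/\ell$. The incomplete last block adds $O(\ell)$. Finally, the two bounds coincide if $g_\lambda$ does not depend on the state. \qed

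\subsection*{Properties of loops and end components}
An \emph{end component} \citep{dealfaro} is a nonempty set $\mathcal C\subseteq\mathcal X$ such that all possible successors of its pairs are states of $\mathcal C$, and these transitions make its states strongly connected. The support of a loop is an end component. Two end components that share a state have a union that is again one. So for any $\mathcal E\subseteq\mathcal X$, the maximal end components contained in $\mathcal E$ have disjoint state sets. A pair of $\mathcal E$ that belongs to none of them is called \emph{crossing}.

The following facts are standard in substance; see \citet{mannor} for estimates related to the first. The constant $\beta>0$ depends only on the MDP.

\begin{fact}\label{fact:loops}
Every $q\in\mathbb R_{\ge0}^{\mathcal X}$ can be written as $q=\sum_ih_i\nu_i+q'$, with at most $|\mathcal X|$ loops $\nu_i$, with $h_i>0$ and $q'\ge0$, and with $\|q'\|_1\le C\|\partial q\|_1$.
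\end{fact}
\begin{proof}
While the support of the current vector contains a loop, subtract the largest multiple of that loop that keeps the vector nonnegative. Each subtraction zeroes a coordinate and preserves the imbalance. The support of the remainder $q'$ contains no loop.

Now let $y\ge0$ be nonzero with $\partial y=0$. Every successor of a pair in its support has a pair in the support. Choosing one such pair per state and taking a recurrent class gives a loop. So $\partial$ does not vanish on the compact set of nonnegative unit vectors whose support contains no loop. The bound follows.
\end{proof}

\begin{fact}\label{fact:travel}
Using only the pairs of an end component, the agent can travel between any two of its states in a time $\theta$ with $\E e^{\beta\theta}\le2$.
\end{fact}
\begin{proof}
Always play the first pair of a shortest path to the target. The target is reached in any $n$ consecutive steps with probability bounded away from zero. So $\theta$ has a geometric tail, and we take $\beta$ small.
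\end{proof}

\begin{fact}\label{fact:crossing}
If a policy plays only pairs of $\mathcal E$ during a time interval, the number $\theta$ of crossing pairs that it plays there satisfies $\E e^{\beta\theta}\le2$.
\end{fact}
\begin{proof}
By Fact \ref{fact:loops}, a vector $y\ge0$ supported in $\mathcal E$ with $\partial y=0$ is a combination of loops. It therefore vanishes on crossing pairs. By Farkas' lemma, there is $\psi:\mathcal S\to\mathbb R$ such that $\psi(s)-\sum_vp(v|s,a)\psi(v)$ is nonnegative on $\mathcal E$ and at least $1$ on crossing pairs.

In an end component contained in $\mathcal E$, every successor of a state that minimizes $\psi$ also minimizes it. Hence $\psi$ is constant there. Thus $\psi(S_t)$ changes only at crossing steps, where its increments are bounded and have mean at most $-1$. Let $\theta_t$ count the crossing steps before time $t$. For small $\beta$, the process $\exp(2\beta\psi(S_t)+\beta\theta_t)$ is a supermartingale, and $\E e^{\beta\theta}\le e^{4\beta\|\psi\|}\le2$. There are finitely many sets $\mathcal E$, so one $\beta$ works for all.
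\end{proof}

We use two tail bounds. First, if $M$ successive variables satisfy $\E[e^{\beta\theta_i}\mid\text{past}]\le2$, then Markov's inequality bounds their sum by $C(M+L)$ with probability at least $1-\delta$. Second, a martingale that starts at zero and has $T$ bounded increments stays below $C\sqrt{TL}$ in absolute value with probability at least $1-\delta$, by the maximal Azuma--Hoeffding inequality. Since $L\ge\log2$, a union bound over a constant number of such events only changes $C$.

\subsection*{Proof of Lemma \ref{lem:execute}}
\emph{(Execution).} We first describe the execution without regard to horizon or budget. For a jump, play the action once and report the next state to the plan. For a cruise $(\nu,h)$ from state $v$, follow the policy of $\nu$ for $\lfloor hT\rfloor$ steps, which we call \emph{regular}. Then keep following it until the state is $v$. The moves generated in this way have the same law as in Definition \ref{def:plan}.

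The durations sum to at most $1$, so there are at most $T$ regular steps. By Fact \ref{fact:travel}, the number of other steps is at most $C(M+L)$ with probability at least $1-\delta/2$.

Each loop is an irreducible finite Markov chain. Its Poisson equation therefore has a solution $\chi_\nu$, with values in $\mathbb R^{m+1}$, for which
\[
\big(D_{t+1},r(S_t,A_t)\big)-\big(d(\nu),r(\nu)\big)+\chi_\nu(S_{t+1})-\chi_\nu(S_t)
\]
is a bounded martingale difference on regular steps. With probability at least $1-\delta/2$, all partial sums of these differences have norm at most $C\sqrt{TL}$. The $\chi_\nu$ terms telescope within each cruise. Together with the rounding of $hT$, they contribute at most $CM$.

Let $G$ be the intersection of the two events, and let $\epsilon'=C((M+L)/T+\sqrt{L/T})$. Match each step with a point $x$ of the fluid path. A jump is matched with the current position, a regular step with the corresponding point of the segment, and a returning step with the end of the segment. The pair played is permitted at $x$. If $K_0=T(c+\epsilon\one)$, then on $G$
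\[
\big\|(K_t,\,T-t)/T-x-(\epsilon\one,0)\big\|\le\epsilon'\,.
\]
By \eqref{eq:action-rate}, on $G$ and for $t<T$,
\begin{equation}\label{eq:silent}
\kappa_{T-t}(S_t,K_t,A_t)\le T(2\epsilon'-\epsilon)+C_1\sqrt T\le0\,,
\end{equation}
provided that the constant in $\epsilon$ is large enough.

\medskip\noindent\emph{(The policy).} Follow this execution until time $T$, until the plan stops, or until it proposes an action of positive deficit. In the last two cases, play actions of minimal deficit from then on. We have $\kappa(s,(c,1))\le0$, so \eqref{eq:deficit-rate} gives $\kappa_T(s,K_0)\le0$. By Lemma \ref{lem:basic}(iii), the policy is feasible.

On $G$ no action is rejected, by \eqref{eq:silent}, and at most $C(M+L)$ steps are cut off by the horizon. The return is then at least $T$ times the earnings of the plan, minus $C\epsilon'T$. Off $G$ the return is nonnegative, while the plan earns at most $1$. Taking expectations proves the lemma. \qed

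\subsection*{Proof of Lemma \ref{lem:compress}}
Let $\pi$ be an optimal policy for the budget $Tc$, and let $x_t=(K_t,T-t)/T$ along its trajectory. Since $\kappa_T(s,Tc)\le0$, \eqref{eq:deficit-rate} gives $\kappa(s,(c+\epsilon\one,1))\le0$. Hence $w(s,c+\epsilon\one)>-\infty$.

\medskip\noindent\emph{(Blocks).} Divide the horizon into at most $J$ blocks, each of length at most $\lceil T/J\rceil\le2T/J$. For a block that starts at time $t_0$, let
\[
\mathcal E=\{(v,a):\kappa(v,x_{t_0},a)\le\epsilon_1\}\,,\qquad\epsilon_1=C_1/\sqrt T+4/J\,.
\]
This set is known at time $t_0$. Within the block, $\|x_t-x_{t_0}\|\le2/J$. So by Lemma \ref{lem:basic}(iii) and \eqref{eq:action-rate}, $\pi$ plays only pairs of $\mathcal E$ there.

Call a step crossing if its pair is crossing for the current $\mathcal E$. A \emph{sojourn} is a maximal run of other steps within a block. Each sojourn takes place in a single maximal end component of $\mathcal E$.

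\medskip\noindent\emph{(The plan).} The plan simulates $\pi$. For every end component $\mathcal C$ of the MDP it keeps an account $q_{\mathcal C}\ge0$, supported on $\mathcal C$ and initially zero. Accounts are carried over from block to block.

A crossing step is played as a jump. The resulting state is passed to the simulation, which draws the damage from its conditional law given that state.

A sojourn in $\mathcal C$ is simulated with private randomness. It ends when the block ends or when $\pi$ selects a crossing pair, so its end is known before the outcome of the next step is needed. The plan then does the following.
\begin{enumerate}
\item It adds the pair counts of the sojourn to $q_{\mathcal C}$.
\item It writes $q_{\mathcal C}=\sum_ih_i\nu_i+q'$ as in Fact \ref{fact:loops}, and replaces $q_{\mathcal C}$ by $q'$.
\item For each $i$, it travels by jumps within $\mathcal C$ to a state of $\nu_i$, and cruises on $\nu_i$ for time $h_i/T$.
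\item It travels by jumps within $\mathcal C$ to the current simulated state.
\end{enumerate}
The simulated trajectory has exactly the law induced by $\pi$. All moves use pairs of the set $\mathcal E$ of the block that generated them. For now we ignore the restrictions on moves in Definition \ref{def:plan}.

\medskip\noindent\emph{(A good event).} The following three statements hold together with probability at least $1-\delta$.

First, there are at most $C(J+L)$ crossing steps, by Fact \ref{fact:crossing} applied to each block. Hence there are at most $C(J+L)$ sojourns, cruises and trips. By Fact \ref{fact:travel}, the total number of moves is at most $M=C(J+L)$.

Second, the accounts stay small. Let $e_v$ be the unit vector of state $v$. Subtracting loops does not change the imbalance, so after each sojourn
\[
\partial q_{\mathcal C}=\sum_t\big(e_{S_t}-e_{S_{t+1}}\big)+\sum_t\big(e_{S_{t+1}}-p(\cdot|S_t,A_t)\big)\,,
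\]
where $t$ runs over all past steps of sojourns in $\mathcal C$. The first sum telescopes within each sojourn. The second is a martingale, because the history up to $A_t$ determines whether $t$ is included. By Fact \ref{fact:loops}, after each sojourn has been processed,
\[
\textstyle\sum_{\mathcal C}\|q_{\mathcal C}\|_1\le C\big(J+L+\sqrt{TL}\big)\,.
\]

Third, let $N_t\in\mathbb N^{\mathcal X}$ count the pairs simulated before time $t$. For every $t$, the simulated damage is within $C\sqrt{TL}$ of $d(N_t)$.

\medskip\noindent\emph{(The moves are allowed).} Work on the good event. At any moment, let $t$ be the simulated time and let $Y$ be the sum of $h\nu$ over all cruising done so far. The vector $N_t-TY$ is nonnegative. Its total mass is at most the number of crossing steps, plus the mass of the accounts before the current sojourn, plus the length of that sojourn. Hence
\[
\|N_t/T-Y\|_1\le\epsilon_2:=C\big(1/J+(J+L)/T+\sqrt{L/T}\big)\,.
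\]
The fluid position is $x=(c+\epsilon\one-d(Y),\,1-\|Y\|_1)$. Its time coordinate is nonnegative, and it lies within $C\epsilon_2$ of $x_{t_0}+(\epsilon\one,0)$. Every $(v,a)\in\mathcal E$ therefore satisfies
\[
\kappa(v,x,a)\le\epsilon_1+2C\epsilon_2-\epsilon\le0\,,
\]
provided that the constant in $\epsilon$ is large enough. So all moves are allowed.

Finally, let the plan stop if its next move is not allowed, or if it has made $M$ moves. This is a plan in the sense of Definition \ref{def:plan}. On the good event it runs to completion and earns $r(Y)\ge r(N_T)/T-\epsilon_2$. Otherwise it earns at least zero. Since $\E\,r(N_T)=V_T(s,Tc)$ and $r(N_T)\le T$, the lemma follows. \qed

\subsection*{Proof of Theorem \ref{thm:free}}
By \eqref{eq:slater}, compactness and Proposition \ref{prop:scalar}, there is $\zeta>0$ such that $\kappa(s',(c-\zeta\one,1))\le0$ for all $s'$.

\medskip\noindent\emph{(Upper bound).} The vector $N$ of expected pair counts of any policy satisfies $\|\partial N\|_1\le2$. By Fact \ref{fact:loops}, for large $T$ the vector $N/T$ is within $C/T$ in $\ell_1$ of a probability vector with zero imbalance. Hence for every $c'$,
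\begin{equation}\label{eq:lp}
U_T(s,Tc')\le Tu\big(c'+(C/T)\one\big)+C\,.
\end{equation}
For large $T$ the budget $T(c-\frac34\zeta\one)$ is feasible, by Theorem \ref{thm:deficit}. So \eqref{eq:lp} gives $u(c-\frac12\zeta\one)>-\infty$. The function $b\mapsto u(c+b\one)$ is then concave and finite on $[-\zeta/2,\infty)$, and thus Lipschitz near $0$. By \eqref{eq:lp}, $V_T\le U_T\le Tu(c)+O(1)$.

\medskip\noindent\emph{(Lower bound).} Let $T$ be large enough that $2\epsilon_T\le\zeta/2$, and put $c'=c-2\epsilon_T\one$. By Fact \ref{fact:loops}, an optimizer for $u(c')$ has the form $y=\sum_ih_i\nu_i$. Note that $c'\ge d(y)\ge0$.

Start from the budget $c'+\epsilon_T\one$ and make $R=\lceil1/\epsilon_T\rceil$ passes. In each pass, travel by jumps to every $\nu_i$ in turn and cruise for time $h_i/R$. A pass takes time $1/R$ and causes damage $d(y)/R\le c'/R$. So the position always satisfies
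\[
k\ge\tau c'+(\epsilon_T-1/R)\one\ge\tau(c-\zeta\one)\,,
\]
and every pair is permitted. Capping the number of moves loses an arbitrarily small amount. Hence $w(s,c-\epsilon_T\one)\ge u(c')\ge u(c)-O(\epsilon_T)$, and Theorem \ref{thm:main} finishes the proof. \qed

\subsection*{Proof of Proposition \ref{prop:one}}
The least budget that is feasible from \texttt{busy} with $\tau$ steps left lies in $[\tau/2-2,\,\tau/2+1]$. So waiting is permitted when $k\ge0$, while starting and working are permitted when $k\ge\tau/2$. Waiting for time $1-2c$ and then working earns $2c$. No plan earns more, since work uses budget at rate $1/2$. Thus $w=2c$.

Likewise $U_T\le2cT$, and working only during the last $\min(\lfloor2cT\rfloor,T-1)$ steps gives $U_T\ge2cT-1$. Theorem \ref{thm:main} gives $V_T\ge2cT-3T\epsilon_T$ for large $T$.

It remains to bound $V_T$ from above. Take a deterministic optimal policy. For large $T$ it enters \texttt{busy}, say with $\tau$ steps left. Let $b=cT-\tau/2\ge-2$ be its reserve. The return is at most $\tau=2cT-2b$. So we are done if $b\ge\alpha\sqrt{T\log T}$, for a constant $\alpha>0$ chosen below.

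Otherwise $\tau\ge cT$ for large $T$. Let $j=\lfloor\tau/2\rfloor$. Draw in advance the damage of the first $j$ steps of work, and let $X\sim\mathrm{Bin}(j,1/2)$ be the total. If the agent completes these $j$ steps, feasibility requires $cT-X\ge(\tau-j)/2-2$, that is, $X\le j/2+b+2$. When $X$ is larger, the agent therefore earns at most $\tau/2$.

Binomial moderate deviations give $P(X>j/2+a)=\exp(-(2+o(1))a^2/j)$ for $\sqrt j\ll a\ll j$. Take $a=\alpha\sqrt{T\log T}+2$. Since $cT/3\le j\le T$, this probability is at least $T^{-1/4}$ for large $T$ if $\alpha$ is small enough in terms of $c$. The return is then at most
\[
\tau-\tfrac\tau2T^{-1/4}\le2cT+4-\tfrac c2T^{3/4}\,.
\]
In both cases $V_T\le2cT-\Omega(\sqrt{T\log T})$. \qed

\subsection*{Proof of Proposition \ref{prop:two}}
Switching every $\lceil\sqrt T\rceil$ steps keeps each signal below $t/2+O(\sqrt T)$ until retirement. So for $\gamma\ge1/2$ the budget $(\gamma T+O(\sqrt T))\one$ is feasible from every state. Consequently
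\begin{equation}\label{eq:allpermitted}
\kappa(v,(k,\tau))\le0\quad\text{for every state }v\text{ whenever }k\ge\gamma\tau\one\,.
\end{equation}

\noindent\emph{(i)} Let $b=\kappa_T(1,Tc)$, and take a deterministic policy that is feasible for the budget $Tc+b\one$. Follow the path on which no switch fails. Let $e_i(t)$ be the damage of signal $i$ in the first $t$ steps, minus $t/2$. Then $e_1(t)+e_2(t)$ is the number of switches so far. In particular $b\ge0$.

We have $e_i\le b+1$ at times $0$ and $T$. The same holds right after each switch, because that switch could have failed. A switch increases both $e_i$, and each $e_i$ is monotone between switches. So $e_i\le b+1$ at all times, and therefore $e_i\ge-(b+1)$.

It follows that there are at most $2b+2$ switches. Each stay raises one $e_i$ by $1/2$, so each run of stays has length at most $4b+4$. Hence $T\le(2b+3)(4b+5)\le8(b+2)^2$. This is the claimed bound, and with \eqref{eq:allpermitted} it gives $\kappa(1,(c,1))=0$.

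\medskip\noindent\emph{(ii)} Let $z=k-\frac23\tau\one$, so that initially $z=(\zeta,0)$. A cruise of duration $h$ in state $i$ lowers $z_i$ by $h/3$ and raises the other coordinate by $2h/3$. By \eqref{eq:allpermitted}, every pair is permitted when $z\ge0$.

Conversely, a switch is permitted only if $z\ge0$, since it may fail. Staying in state $i$ is permitted only if $z_i\ge0$. Indeed, signal $i$ fires at every step up to the next switch, and at rate $2/3$ afterwards if that switch fails.

Let $t_j$ be the elapsed time at the $j$th switch, with $t_0=0$. At that moment $z\ge0$ and $z_1+z_2=\zeta+t_j/3$. So the run that follows lasts at most $3\zeta+t_j$. By induction, $3\zeta+t_j\le3\zeta2^j$. This run is reached with probability at most $(2/3)^j$, so
\[
w\le\sum_{j\ge0}(2/3)^j\min\{1,\,3\zeta2^j\}\,.
\]
For small $\zeta$, let $j_*$ be the largest integer with $3\zeta2^{j_*+1}\le1$. The sum is at most $4(2/3)^{j_*}$.

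In the other direction, consider the plan that stays in state $i$ until $z_i=0$ and then switches. Its runs last exactly $3\zeta2^j$ for $j\le j_*$, and they fit within the horizon. Run $j_*$ lasts more than $1/4$, so $w\ge\frac14(2/3)^{j_*}$. Since $2^{j_*}=\Theta(1/\zeta)$, we get $w=\Theta(\zeta^{\log_2(3/2)})$.

Finally, a positive semialgebraic function of $\zeta$ is asymptotic, as $\zeta\downarrow0$, to a constant times a rational power of $\zeta$. The exponent $\log_2(3/2)$ is irrational, so $w$ is not semialgebraic. \qed

\end{document}
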